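# Coarse Markets for Screening: Sharp Surplus Bounds for Finitely Many Tiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the distribution of buyers can be chosen before a monopolist screens them, Kyriazis (2026) shows that every nondegenerate Pareto efficient market induces a continuum of qualities. We determine how much is lost with only $n$. Suppose that the cost of quality satisfies $-xC'''/C''\le 2$; costs may also depend on type. Then every market can be replaced by one in which the seller chooses to sell at most $n$ tiers, earns at least as much, and leaves consumers at least a fraction $\gamma_n$ of their former surplus, where $\gamma_1=0$ and $\gamma_{n+1}=e^{\gamma_n-1}$. One family of examples shows that $\gamma_n$ is best possible for every $n$. We also find the exact constant for markets with $n$ types. The curvature bound of two is a threshold. Under private values and a bound $\kappa\in[1,2]$, the worst-case relative loss is of order $1/(n+\sqrt{2-\kappa}\,n^2)$. Under any bound above two, the guarantee $\gamma_n$ fails for every $n\ge2$.

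## 1 Introduction

Product lines are usually short. A software vendor sells three plans, and an insurer offers a handful of deductibles. A short line need not reflect any restriction on the seller, because it may be her best response to the buyers she faces. It is then a property of the market, and we can ask how well such markets divide the gains from trade.

Kyriazis (2026) provides the benchmark. He lets the distribution of types vary freely before a monopolist designs her menu, and characterizes the distributions that generate Pareto efficient pairs of consumer surplus and profit. Except for the market concentrated at the highest type, all of them induce a continuum of qualities. A market served by a basic, a standard, and a premium product is therefore inefficient. His argument is a local perturbation, and it leaves open whether the inefficiency is negligible or severe.

We determine how far this conclusion can be strengthened. Our first result allows type-dependent costs and any minimum feasible type. It assumes only the curvature condition of Kyriazis (2026), with a weak inequality: $-xC'''/C''\le2$. At any required level of profit, markets with $n$ tiers deliver at least a fraction $\gamma_n$ of the greatest attainable consumer surplus, where $\gamma_1=0$ and $\gamma_{n+1}=e^{\gamma_n-1}$. Two tiers deliver $1/e$, three deliver about 53 percent, and the shortfall is asymptotically $2/n$.

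None of these numbers can be raised. With private values and cost $C(x)=x-\log(1+x)$, the best $n$-tier market delivers exactly this fraction in the limit as the highest type approaches one. The same example gives the exact constant for markets with $n$ types, whose shortfall is asymptotically $4/n$.

The curvature of the extremal cost approaches two, and our remaining results explain why. Under private values and a curvature bound $\kappa\in[1,2)$, the worst-case loss falls like $1/n$ until $n$ is of order $(2-\kappa)^{-1/2}$, and like $1/n^2$ afterward. If the bound exceeds two by any amount, the guarantee drops by a discrete amount for every $n\ge2$. When the type with no gains from trade is feasible, the two-tier guarantee falls from $1/e$ to exactly $1/(1+e)$. Thus the constant that Kyriazis uses to characterize efficient markets also determines how well coarse markets approximate them.

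### 1.1 Related literature

The closest work is Kyriazis (2026), who builds on Mussa and Rosen (1978). We take from him the model, the reduction to virtual-value profiles, and the device of conditioning on an upper tail. One part of Theorem 2 also uses his differential characterization of efficient markets. He proves that finite-support markets approximate any given market, without a rate.

Condorelli and Szentes (2020) let a buyer choose her distribution before a seller posts a price, and find that she obtains $1/e$. Under private values, the types in each of our lower tiers follow a shifted version of their equal-revenue distribution, and the two-tier constant comes from the same maximization. Bergemann, Heumann, and Morris (2023) characterize surplus shares across all distributions under isoelastic cost, without limiting the number of tiers. Bergemann, Heumann, and Morris (2022) show that finite menus are optimal when the seller herself designs the buyer's information.

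A separate literature fixes demand and restricts the mechanism. Wilson (1989, 1993) and Bergemann, Yeh, and Zhang (2021) obtain losses of order $1/n^2$. McAfee (2002) and Rogerson (2003) give constant guarantees for two classes or two contracts. Liu, Ma, and Xiao (2026) and Jin and Li (2026) bound the profit lost to short menus and short price lists. The randomly shifted grid in Appendix C.3 is a standard device, which Jin and Li also use. In our problem the seller is unrestricted, so the distribution must make a short menu her best response. To our knowledge, no quantitative bounds were known for this problem.

## 2 Model

### 2.1 Preferences, cost, and curvature

We use the model of Kyriazis (2026). A buyer has private type $\theta\in[\underline\theta,\bar\theta]$, where $0\le\underline\theta<\bar\theta$, and an outside option of zero. From quality $x\in[0,\bar x]$ at price $t$, the buyer obtains $\theta x-t$ and the seller obtains $t-m(\theta)x-C(x)$. Net value is $\nu(\theta)=\theta-m(\theta)$, and $\bar\nu=\nu(\bar\theta)$. The case $m\equiv0$ is called *private values*.

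**Assumption 1.** The function $m$ is twice continuously differentiable on $[0,\bar\theta]$, with $m(0)=0$ and $0\le m'<1$.

**Assumption 2.** The function $C$ is continuously differentiable on $[0,\bar x]$ and twice continuously differentiable on $(0,\bar x]$, with $C(0)=C'(0)=0$, $C''>0$, and $C'(\bar x)=\bar\nu$.

An *economy* is a collection of primitives satisfying both assumptions. For $z\in[0,\bar\nu]$, put
$$q(z)=(C')^{-1}(z),\qquad \pi(z)=zq(z)-C(q(z)),\qquad \bar\pi=\pi(\bar\nu),\qquad h(z)=\bar\pi-\pi(z).$$
Thus $\pi'=q$, and $h(z)$ is the profit forgone by lowering a virtual value from $\bar\nu$ to $z$.

An economy has *curvature at most $\kappa$* if $C$ is three times continuously differentiable on $(0,\bar x]$ and
$$\chi(x):=-\frac{xC'''(x)}{C''(x)}\le\kappa .$$
Kyriazis's curvature assumption is $\chi<2$. Since $\chi(q(z))=q(z)q''(z)/q'(z)^2$, curvature at most two means that $1/q$ is convex.

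### 2.2 Markets, tiers, and the frontier

A *market* is a distribution $G$ on $[\underline\theta,\bar\theta]$. The seller observes $G$ and offers an unrestricted profit-maximizing menu, which yields consumer surplus $\mathrm{CS}(G)$ and profit $\Pi(G)$. The market has *at most $n$ tiers* if her allocation takes at most $n$ positive values outside a null set. It has *at most $n$ types* if its support has at most $n$ points.

For $p<\bar\pi$, define
$$V(p)=\sup\{\mathrm{CS}(G):\Pi(G)\ge p\}.$$
Let $V_n(p)$ be the same supremum over markets with at most $n$ tiers. We have $V(p)>0$, because a small second tier creates rents at little cost in profit.

### 2.3 The reduced problem

We measure rank $s\in(0,1]$ from the top. A *profile* is a nonincreasing, left-continuous function $\phi:(0,1]\to[0,\bar\nu]$. The next lemma restates results of Kyriazis (2026, Sections 2.4–2.6 and Appendix A.1) in this convention.

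**Lemma 1 (Kyriazis).** *For every profile $\phi$, the equation*
$$sQ(s)=\int_0^s\bigl[\phi(r)+m(Q(r))\bigr]dr\tag{1}$$
*has a unique solution $Q=Q_\phi$ with values in $[0,\bar\theta]$. It is nonincreasing and locally absolutely continuous, and*
$$-sQ'(s)=g(s):=\nu(Q(s))-\phi(s)\ge0 .\tag{2}$$
*Call $\phi$ feasible if $Q_\phi(1)\ge\underline\theta$.*

*(i) If $\phi$ is feasible, then in the market with type $Q_\phi(s)$ at rank $s$, the seller assigns quality $q(\phi(s))$, and*
$$\Pi(\phi)=\int_0^1\pi(\phi),\qquad \mathrm{CS}(\phi)=\int_0^1 f,\qquad f:=g\,q(\phi).$$

*(ii) Every market $G$, with type $Q_G(s)$ at rank $s$, has a feasible profile $\phi$ that is constant on each atom and satisfies $Q_G\le Q_\phi$ almost everywhere. The seller assigns $q(\phi)$, and*
$$\Pi(G)=\Pi(\phi),\qquad \mathrm{CS}(G)=\int_0^1[\nu(Q_G)-\phi]\,q(\phi)\le \mathrm{CS}(\phi).$$

The profile is the positive part of the ironed virtual net value. We call $g$ the *gap*, and we call the integral of $f$ over a set of ranks the *rent* generated there. A tier is an interval of ranks on which $\phi$ is constant and positive. By Lemma 1, both $V$ and $V_n$ can be computed over profiles.

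## 3 Finitely Many Tiers and the Pareto Frontier

Define $\gamma_1=\tau_1=0$ and
$$\gamma_{n+1}=e^{\gamma_n-1},\qquad \tau_{n+1}=\Bigl(\frac{1+\tau_n}{2}\Bigr)^2 .$$

**Theorem 1 (Sharp guarantees for tiers and types).** *Let $n\ge1$.*

*(i) Suppose that the economy has curvature at most two. For every market $G$, there are a market $G'$ with at most $n$ tiers and a market $G''$ with at most $n$ types such that*
$$\Pi(G')\ge\Pi(G),\qquad \mathrm{CS}(G')\ge\gamma_n\,\mathrm{CS}(G),$$
$$\Pi(G'')\ge\Pi(G),\qquad \mathrm{CS}(G'')\ge\tau_n\,\mathrm{CS}(G).$$

*(ii) Neither constant can be raised. This remains true if the profit requirement is dropped, values are private, $\underline\theta=0$, and $\chi<2$.*

| $n$ | 2 | 3 | 4 | 5 | 10 | large $n$ |
|---|---|---|---|---|---|---|
| Tiers, $\gamma_n$ | 0.368 | 0.531 | 0.626 | 0.688 | 0.828 | $1-(2+o(1))/n$ |
| Types, $\tau_n$ | 0.250 | 0.391 | 0.483 | 0.550 | 0.722 | $1-(4+o(1))/n$ |

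These are the extinction-probability recursions of critical branching processes with Poisson and binomial offspring, respectively (Athreya and Ney, 1972).

### 3.1 Proof outline

**Why a tier loses rent.** Consider a tier on ranks $(a,b]$. By (2), types fall along the tier while the virtual value stays fixed, so the gap shrinks. Under private values it is proportional to $1/s$. The tier therefore generates rent on an effective mass $a\log(b/a)$, which is less than its actual mass $b-a$. The highest tier generates none. The greatest total effective mass of $n$ tiers is $\gamma_n$.

**Why one quality can replace a block of ranks.** A single virtual value for a block has three tasks. It must preserve the block's profit. It must keep the type at the bottom of the block from falling, since all later rents and the minimum-type constraint depend on that type. It must also generate enough rent. Each task suggests a level, and we take the largest of the three. Convexity of $1/q$ ensures that raising the level to accomplish the first two tasks does not defeat the third.

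**Why the losses average out.** Blocks near the top retain the smallest share of their rent, so the construction would fail if rent were concentrated there. In that case, however, conditioning on an upper tail would raise both payoffs. After this conditioning, the blocks retain at least the fraction $\gamma_n$ in total.

### 3.2 Why the constants cannot be raised

**Example 1.** Take private values, $\underline\theta=0$, $\bar\theta<1$, and
$$C(x)=x-\log(1+x),\qquad \bar x=\frac{\bar\theta}{1-\bar\theta}.$$
Then $\chi(x)=2x/(1+x)<2$ and $q(z)=z/(1-z)$, so $(\bar\theta-z)q(z)\le1$ for every $z$. By Lemma A.4, consumer surplus is at most $\gamma_n$ in every $n$-tier market and at most $\tau_n$ in every $n$-type market.

Now take $\phi(s)=\bar\theta(1-s^j)$, with $j\geq1$. Its gap is $\bar\theta s^j j/(j+1)$. By bounded convergence, as $\bar\theta\uparrow1$,
$$\mathrm{CS}(\phi)=\frac{j}{j+1}\int_0^1\frac{\bar\theta^2s^j(1-s^j)}{1-\bar\theta+\bar\theta s^j}\,ds\longrightarrow\Bigl(\frac{j}{j+1}\Bigr)^2 .$$
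Since $j$ is arbitrary, maximum consumer surplus tends to one. This proves Theorem 1(ii).

In this economy, $(\bar\theta-z)q(z)$ is close to one over many orders of magnitude of quality. A continuum of products can therefore generate almost a full unit of rent at almost every rank. Each finite tier is limited to its effective mass.

## 4 The Role of Curvature

### 4.1 Curvature below two

Let $L_n(\kappa)$ be the supremum of $1-V_n(p)/V(p)$ over all private-value economies with curvature at most $\kappa$ and all $p<\bar\pi$. Theorem 1 gives $L_n(2)=1-\gamma_n$.

**Theorem 2 (The worst-case loss under private values).** *There are absolute constants $0<K_1<K_2$ such that, for all $n\ge1$ and $\kappa\in[1,2]$,*
$$\frac{K_1}{n+\sqrt{2-\kappa}\;n^2}\le L_n(\kappa)\le\frac{K_2}{n+\sqrt{2-\kappa}\;n^2}.$$

The upper bound compares rent with the profit sacrificed to create it. In an $n$-tier approximation, the loss is at most of order $(\bar\pi-\Pi)/n^2$. In an efficient market, $\bar\pi-\Pi$ is at most of order $\mathrm{CS}/\sqrt{2-\kappa}$. The lower bound splits the tiers of an arbitrary coarse market and measures the gain. This is a quantitative form of Kyriazis's argument against bunching.

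### 4.2 Curvature above two

For $n\ge2$, define
$$\hat\gamma_n=\frac{\gamma_n}{1+\gamma_n-\gamma_{n-1}}<\gamma_n .$$
As in Kyriazis (2026), a *segmentation* is a finite weighted collection of markets. Each is screened with its own menu, and payoffs are averaged.

**Theorem 3 (The threshold is sharp).** *Let $\underline\theta=0$ and $n\ge2$.*

*(i) For every $\kappa>2$ and $\epsilon>0$, there are a private-value economy with curvature at most $\kappa$ and a profit level $p<\bar\pi$ such that $V_n(p)\le(\hat\gamma_n+\epsilon)V(p)$.*

*(ii) In every economy, $V_2(p)\ge V(p)/(1+e)$ for all $p<\bar\pi$. Since $\hat\gamma_2=1/(1+e)$, part (i) is exact for two tiers.*

*(iii) In every economy and for every market $G$, some market with at most $n$ tiers has consumer surplus at least $\gamma_n\mathrm{CS}(G)$ and profit at least $\gamma_n\Pi(G)$. Moreover, some segmentation into markets with at most $n$ tiers each has consumer surplus at least $\gamma_n\mathrm{CS}(G)$ and profit at least $\Pi(G)$.*

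Above the threshold, rent can come from two separate sources. One is a wide range of high qualities, as in Example 1. The other is a very small group of buyers with much lower quality, whose size is limited by the profit requirement. A coarse market must either spend a whole tier on this group or give up its rent. The example in part (i) makes the two choices equally good.

Parts (ii) and (iii) require no curvature condition. By part (iii), the guarantee $\gamma_n$ is restored if the seller shares the loss or if segmentation is allowed. Hence, for small $\epsilon$, segmentation strictly improves on all single $n$-tier markets in the economies of part (i).

## 5 Conclusion

With curvature at most two, restricting attention to $n$-tier markets costs consumers at most the fraction $1-\gamma_n$ of the surplus available at a required profit. Example 1 shows that this bound is exact. The guarantee depends on neither the type-dependent cost nor the minimum feasible type, and it fails under every larger curvature bound.

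Two questions remain open. We do not know whether $\hat\gamma_n$ is the exact guarantee above the threshold for $n\ge3$. We have also proved the rate in Theorem 2 only under private values.

# Appendix

## A Finitely Many Tiers and the Pareto Frontier

We repeatedly use the following comparison principle. If $P_i$ solves $-sP_i'=\nu(P_i)-\phi_i$ on $[a,b]$, where $a>0$, and if $P_1(a)\ge P_2(a)$ and $\phi_1\ge\phi_2$, then $P_1\ge P_2$. This holds because the difference solves a linear equation with a nonnegative forcing term.

For $r\in(0,1)$, put
$$\omega(r)=\frac{r\log(1/r)}{1-r}.$$
This function is increasing and satisfies $\omega(r)\ge r$.

### A.1 A single tier and the constants

**Lemma A.1 (The gap along a tier).** *Let $P$ solve $-sP'=\nu(P)-z$ on $[a,b]$, with $a>0$ and $0\le z\le\nu(P(a))$. Put $g_P=\nu(P)-z$ and $\Delta=P(a)-P(b)$. Then*
$$g_P(s)\ge\frac as\,g_P(a),\qquad b\Delta\ge(b-a)\,g_P(a),\qquad \int_a^b g_P\ge\omega(a/b)\,b\Delta .$$
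*All three are equalities under private values.*

*Proof.* We have $(sg_P)'=m'(P)g_P$. Hence $sg_P$ is nonnegative and nondecreasing, and it is constant if $m\equiv0$. This proves the first inequality. The second follows from $\Delta=\int_a^b g_P/s$.

For the third, apply Chebyshev's integral inequality to the nondecreasing functions $s$ and $sg_P$ under the measure $ds/s^2$:
$$\int_a^b g_P\,ds\cdot\frac{b-a}{ab}\ \ge\ \log(b/a)\,\Delta .\qquad\square$$

**Lemma A.2 (Effective mass).** *For $0<s_1<\dots<s_n$,*
$$\sum_{k=2}^n s_{k-1}\log\frac{s_k}{s_{k-1}}\le\gamma_ns_n,\qquad \sum_{k=2}^n\frac{s_{k-1}}{s_k}(s_k-s_{k-1})\le\tau_ns_n .$$
*Equality holds in the first bound if $s_{k-1}/s_k=\gamma_k$ for all $k\ge2$, and in the second if $s_{k-1}/s_k=(1+\tau_{k-1})/2$ for all $k\geq2$. Both sequences increase strictly to one. Moreover,*
$$\frac1n\le1-\gamma_n\le\frac2{n+1},\qquad n(1-\gamma_n)\to2,\qquad n(1-\tau_n)\to4 .$$

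*Proof.* Use induction on $n$, with $r=s_{n-1}/s_n$. The function $r\gamma_{n-1}+r\log(1/r)$ has maximum $\gamma_n$, attained at $r=\gamma_n$. The function $r\tau_{n-1}+r(1-r)$ has maximum $\tau_n$, attained at $r=(1+\tau_{n-1})/2$.

With $x=1-\gamma_n$, the increment of $1/(1-\gamma_n)$ is $1/(1-e^{-x})-1/x$. This lies in $[1/2,1]$ and tends to $1/2$ as $x\downarrow0$. The increment of $1/(1-\tau_n)$ is $1/(3+\tau_n)$. The remaining claims follow. $\square$

### A.2 Replacing a block by one tier

Fix a profile $\phi\not\equiv0$, with associated $Q$, $g$, and $f$. Fix a block $(a,b]$ with $a>0$, and put
$$\ell=b-a,\qquad y=\nu(Q(a))>0,\qquad F(w)=(y-w)q(w).$$
On the block, $\phi\le y$ and $0\le g\le y-\phi$, so $f\le F(\phi)$. For $z\in[0,y]$, let $P_z$ solve $-sP_z'=\nu(P_z)-z$ with $P_z(a)=Q(a)$. Define three levels:

- $z^F\in(0,y)$ is the largest maximizer of $F$.
- $z^\pi\in[\phi(b),\phi(a)]$ satisfies $\ell\,\pi(z^\pi)=\int_a^b\pi(\phi)$.
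- $z^Q\in[\phi(b),\phi(a)]$ satisfies $P_{z^Q}(b)=Q(b)$.

The last level exists by continuity, since comparison gives $P_{\phi(b)}(b)\le Q(b)\le P_{\phi(a)}(b)$.

**Lemma A.3 (One level for three tasks).** *Suppose that curvature is at most two, and let $z=\max\{z^F,z^\pi,z^Q\}$. Then $\ell\pi(z)\ge\int_a^b\pi(\phi)$, $P_z(b)\ge Q(b)$, and*
$$b\,q(z)\,[P_z(a)-P_z(b)]\ge\int_a^bf .\tag{3}$$
*Under private values, also $\ell F(z)\ge\int_a^bF(\phi)$.*

*Proof.* The first two claims follow from $z\ge z^\pi$ and $z\ge z^Q$. Write $\Delta=P_z(a)-P_z(b)$.

*1. A supporting inequality.* On $(0,y]$, put $u(w)=1-(y-w)q'(w)/q(w)\le1$. Then $F'=-qu$ and
$$\Bigl(\frac uq\Bigr)'=(y-w)\Bigl(\frac1q\Bigr)''\ge0 .$$
Since $u(z^F)=0$ and $z\ge z^F$, the number $\lambda=u(z)$ lies in $[0,1]$. Because $u/q$ and $q$ are nondecreasing, $u\le\lambda$ below $z$ and $u\ge\lambda$ above $z$. The function $F+\lambda\pi$ has derivative $q(\lambda-u)$, so
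$$F(w)\le F(z)+\lambda[\pi(z)-\pi(w)],\qquad 0\le w\le y.\tag{4}$$

*2. The case $z=z^F$ or $z=z^\pi$.* Put $w=\phi(s)$ in (4) and integrate over the block. The last term vanishes, because either $\lambda=0$ or $z=z^\pi$. By Lemma A.1,
$$\int_a^bf\le\int_a^bF(\phi)\le\ell F(z)=\ell(y-z)q(z)\le b\Delta\,q(z).$$
Under private values, (1) shows that $z^Q$ is the average of $\phi$ on the block. Jensen's inequality gives $z^Q\le z^\pi$, so this case always applies. This proves the last claim.

*3. The case $z=z^Q$.* Convexity of $\pi$ gives $\pi(z)-\pi(w)\le q(z)(z-w)$. Hence (4) implies
$$F(w)\le q(z)\bigl[(1-\lambda)(y-z)+\lambda(y-w)\bigr].$$
Put $w=\phi(s)$ and multiply by $g(s)/(y-\phi(s))\in[0,1]$ to obtain
$$f(s)\le q(z)\bigl[(1-\lambda)(y-z)+\lambda g(s)\bigr].$$
If $\phi(s)=y$, then $f(s)=0$ and this inequality holds directly. Lemma A.1 gives $\ell(y-z)\le b\Delta$. Equation (2) gives $\int_a^bg\le b[Q(a)-Q(b)]=b\Delta$. Integrating over the block proves (3). $\square$

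### A.3 Proof of Theorem 1(i)

By Lemma 1, we may start from a feasible profile $\phi$. If $n=1$ or $\mathrm{CS}(\phi)=0$, the market concentrated at $\bar\theta$ suffices. Assume otherwise.

*1. Conditioning on an upper tail.* For $t\in(0,1]$, the profile $s\mapsto\phi(ts)$ has types $Q(ts)$. It is feasible, earns weakly more profit than $\phi$, and has consumer surplus $t^{-1}\int_0^tf$. This expression is continuous in $t$. It tends to zero as $t\downarrow0$, because (1) implies $\nu(Q(0+))=\phi(0+)$.

Replace $\phi$ by the tail that maximizes this expression, and write $c=\mathrm{CS}(\phi)$. Neither payoff has fallen, and now
$$\int_t^1f\ge(1-t)\,c\qquad\text{for every }t\in[0,1].\tag{5}$$

*2. The coarse profile.* Fix $0=s_0<s_1<\dots<s_n=1$. Put $\ell_k=s_k-s_{k-1}$ and $f_k=\int_{s_{k-1}}^{s_k}f$. Let $z_1=\bar\nu$. For $k\ge2$, let $z_k$ be the level that Lemma A.3 assigns to $(s_{k-1},s_k]$.

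The levels $z^\pi$ and $z^Q$ are nonincreasing across blocks because $\phi$ is. So is $z^F$, because the largest maximizer of $(y-w)q(w)$ is nondecreasing in $y$. Thus setting $\tilde\phi=z_k$ on block $k$ defines a profile, and $\Pi(\tilde\phi)\ge\Pi(\phi)$.

Write $\tilde Q=Q_{\tilde\phi}$ and $\theta_k=\tilde Q(s_k)$. We have $\theta_1=\bar\theta\ge Q(s_1)$. If $\theta_{k-1}\ge Q(s_{k-1})$, comparison gives $\tilde Q\ge P_{z_k}$ on block $k$, and hence $\theta_k\ge Q(s_k)$. By induction, $\tilde\phi$ is feasible.

The inequality $\tilde Q\ge P_{z_k}$ also gives
$$\theta_{k-1}-\theta_k=\int_{s_{k-1}}^{s_k}\frac{\nu(\tilde Q)-z_k}{s}\,ds\ge P_{z_k}(s_{k-1})-P_{z_k}(s_k).$$
Therefore (3) yields
$$s_k\,q(z_k)\,(\theta_{k-1}-\theta_k)\ge f_k,\qquad k\ge2.\tag{6}$$

*3. Averaging.* For weights $0=w_1\le w_2\le\dots\le w_n$, summation by parts and (5) give
$$\sum_kw_kf_k=\sum_{k\ge2}(w_k-w_{k-1})\int_{s_{k-1}}^1f\ \ge\ c\sum_kw_k\ell_k .\tag{7}$$

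*4. Tiers.* By Lemma A.1 and (6), block $k\ge2$ generates rent at least $\omega(s_{k-1}/s_k)f_k$ under $\tilde\phi$. Choose $s_{k-1}/s_k=\gamma_k$. The weights $w_k=\omega(\gamma_k)$ are increasing, and $\sum w_k\ell_k=\gamma_n$ by Lemma A.2. Hence $\mathrm{CS}(\tilde\phi)\ge\gamma_nc$.

*5. Types.* Choose instead $s_{k-1}/s_k=(1+\tau_{k-1})/2$, and let $G''$ put mass $\ell_k$ on $\theta_k$.

If $\theta_k=\theta_{k-1}$, the gap vanishes on block $k$. By (1), the nonincreasing function $\tilde\phi+m(\tilde Q)$ is then constant on $(0,s_k]$, so $\theta_k=\bar\theta$ and $z_k=\bar\nu$. Such blocks can be merged with the first without affecting the sums below.

Facing $G''$, the seller chooses $\bar x\ge x_1\ge\dots\ge x_n\ge0$ to maximize
$$\sum_k\ell_k[\nu(\theta_k)x_k-C(x_k)]-\sum_{k\ge2}s_{k-1}(\theta_{k-1}-\theta_k)x_k .$$
The second sum is consumer surplus. By (1), the linear coefficient on $x_k$ is
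$$s_k\theta_k-s_{k-1}\theta_{k-1}-\ell_km(\theta_k)=\ell_kz_k+\int_{s_{k-1}}^{s_k}[m(\tilde Q)-m(\theta_k)]\ge\ell_kz_k .$$
Choosing $x_k=q(z_k)$ shows that $\Pi(G'')\ge\Pi(\tilde\phi)$.

The optimal qualities satisfy $x_k\ge q(z_k)$. Otherwise, replacing every $x_k$ by $\max\{x_k,q(z_k)\}$ would preserve monotonicity and strictly raise profit. By (6), (7), and Lemma A.2,
$$\mathrm{CS}(G'')\ge\sum_{k\ge2}\frac{s_{k-1}}{s_k}f_k\ge\tau_nc .\qquad\square$$

### A.4 Upper bounds for coarse markets

**Lemma A.4.** *Assume private values. If the highest $j$ tiers of a step profile have levels satisfying $(\bar\theta-z)q(z)\le M$, they generate rent at most $\gamma_jM$. If $(\bar\theta-z)q(z)\le M$ for all $z$, then every market with at most $n$ tiers has $\mathrm{CS}\le\gamma_nM$, and every market with at most $n$ types has $\mathrm{CS}\le\tau_nM$.*

*Proof.* The gap is zero on the highest tier. By Lemma A.1, a later tier $(s_{k-1},s_k]$ at level $z_k$ generates rent
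$$q(z_k)\,[Q(s_{k-1})-z_k]\,s_{k-1}\log(s_k/s_{k-1}).$$
Lemmas A.2 and 1(ii) give the two claims about tiers.

For a finite market, let type $\theta_k$ occupy $(s_{k-1},s_k]$, where its profile equals $z_k$. Lemma 1(ii) and (1) give
$$\theta_k\le Q_\phi(s_k)\le\frac{s_{k-1}\bar\theta+(s_k-s_{k-1})z_k}{s_k}.$$
Thus $(\theta_k-z_k)q(z_k)\le Ms_{k-1}/s_k$. Sum over the atoms and apply Lemma A.2. $\square$

## B Curvature Below Two

Values are private throughout this section, and $\eta=2-\kappa$. Theorem 1 and Lemma A.2 give $L_n(\kappa)\le2/n$, and they settle the case $\eta=0$. For $\eta\in(0,1]$, it remains to prove
$$L_n(\kappa)\le\frac{K}{\sqrt\eta\,n^2}\qquad\text{and}\qquad L_n(\kappa)\ge K'\min\Bigl\{\frac1n,\frac1{\sqrt\eta\,n^2}\Bigr\}$$
with absolute constants $K,K'>0$.

### B.1 The upper bound

**Lemma B.1 (An additive bound).** *Suppose that curvature is at most two. Let $\phi$ be feasible, with $c=\mathrm{CS}(\phi)$ and $H=\bar\pi-\Pi(\phi)$. Some feasible profile with at most $n$ tiers has weakly greater profit and consumer surplus at least $c-(54H+2c)/n^2$.*

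*Proof.* We may assume $n\ge2$ and $c>0$. Use the profile $\tilde\phi$ from Step 2 of Appendix A.3, with $\sqrt{s_k}=1-(1-k/n)^2$. That step did not use (5). Define
$$\Psi(z)=h(z)+\int_z^{\bar\theta}(\bar\theta-w)\,dq(w)=2h(z)-(\bar\theta-z)q(z).$$
This function is nonincreasing, and $h\le\Psi\le2h$. Put $\Psi_0=0$ and $\Psi_k=\Psi(\phi(s_k))$.

*1. The loss on one block.* Let $(a,b]$ be block $k\ge2$, and use the notation of Appendix A.2. Put
$$W_k=\int_a^b(1-a/s)\,ds=\ell-a\log(b/a).$$
By Lemmas A.1 and A.3, the new rent on the block is at least
$$(\ell-W_k)F(z_k)\ge(1-W_k/\ell)\int_a^bF(\phi).$$
By (1), $y-Q(s)\ge(1-a/s)(y-\phi(a))$ on the block. Hence the old rent is at most
$$\int_a^bF(\phi)-W_k\,(y-\phi(a))\,q(\phi(b)).$$

Convexity of $\pi$ gives, on the block,
$$F(\phi(s))\le(y-\phi(a))\,q(\phi(a))+h(\phi(b))-h(\phi(a)).$$
Also,
$$(y-\phi(a))\,[q(\phi(a))-q(\phi(b))]\le\int_{\phi(b)}^{\phi(a)}(\bar\theta-w)\,dq(w).$$
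Combining these bounds, the loss on block $k$ is at most $W_k(\Psi_k-\Psi_{k-1})$. The same bound holds on the first block with $W_1=s_1$, because $f\le(\bar\theta-\phi)q(\phi)\le h(\phi)$.

*2. Summing the losses.* Apply $\log(1/r)\ge1-r$ with $r=\sqrt{a/b}$ to obtain $W_k\le3(\sqrt{s_k}-\sqrt{s_{k-1}})^2$. For $j=n-k\ge1$, we have $\sqrt{s_k}-\sqrt{s_{k-1}}\le3j/n^2$ and $1-s_k\ge j^2/n^2$. Thus $W_k\le27(1-s_k)/n^2$ for $k<n$. Moreover,
$$\sum_{k=1}^{n-1}(1-s_k)(\Psi_k-\Psi_{k-1})=\sum_{k=1}^{n-1}(s_{k+1}-s_k)\Psi_k\le\int_0^1\Psi(\phi)\le2H .$$
The first $n-1$ blocks therefore lose at most $54H/n^2$. By (6) and Lemma A.1, the last block loses at most $(1-\omega(s_{n-1}))c\le(1-s_{n-1})c\le2c/n^2$. $\square$

We next use the following facts from Kyriazis (2026, Theorem 1, Section 3.2, and Appendices A.2, A.5, and A.6). The set of attainable payoffs is compact. Under private values and $\chi<2$, every Pareto efficient market with positive consumer surplus has a profile of the following form, written in the variable $t=-\log s$.

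There are $T<\infty$ and $\alpha\in(0,1]$ such that $\phi=\bar\theta$ for $t\ge T$. On $[0,T]$, quality $x=q(\phi)$ is positive, increasing, and absolutely continuous. The gap is positive on $[0,T)$ and zero at $T$. There is a function $B\ge0$ such that
$$\dot Q=g,\qquad\dot B=x,\qquad g=C''(x)(\alpha x-B).\tag{8}$$

**Lemma B.2 (The profit cost of rent).** *If curvature is at most $2-\eta$, where $\eta\in(0,1]$, then every Pareto efficient market with consumer surplus $c>0$ satisfies $H:=\bar\pi-\Pi\le29c/\sqrt\eta$.*

*Proof.* Put $v=B/x\in[0,\alpha]$ and $\rho=\dot x/x\ge0$. Then $\dot v=1-v\rho$ and $g=xC''(x)(\alpha-v)$.

*1. The growth of quality.* Differentiate the last identity and compare it with $\dot g=g-xC''(x)\rho$. This gives
$$\rho=\frac{1+\alpha-v}{1+\alpha-\chi(x)(\alpha-v)}\le\frac{2-v}{\eta+(2-\eta)v}.$$
Hence $\dot v>0$, and
$$\frac{1+\rho}{\dot v}\le\frac{2+\eta+(1-\eta)v}{v^2+\eta(1-v)}\le\frac6{v^2+\eta}.$$
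The last step uses $v^2-2v\eta+\eta\ge0$. Changing variables from $t$ to $v$,
$$\int_0^T(1+\rho)\,dt\le\int_0^\infty\frac{6\,dv}{v^2+\eta}\le\frac{10}{\sqrt\eta}.$$

*2. The growth of rent.* Since $f=gx$ and $1/(\alpha-v)\ge1+v$,
$$\frac{\dot f}{f}=1+\rho-\frac{\rho}{\alpha-v}\le1-v\rho=\dot v .$$
Thus $f(t)\le e\,f(t')$ whenever $t'\le t$. Because $c=\int_0^Te^{-t}f\,dt$, it follows that $(1-e^{-t})f(t)\le ec$.

*3. Forgone profit.* We have $x\dot\phi=x(g-\dot g)=(1+\rho)f-\dot f$. Integrate by parts twice, using $h(\phi(T))=f(T)=0$:
$$H=\int_0^Te^{-t}h(\phi)\,dt=\int_0^T(1-e^{-t})\,x\dot\phi\,dt=c+\int_0^T(1-e^{-t})(1+\rho)f\,dt .$$
By Steps 1 and 2, this is at most $c(1+10e/\sqrt\eta)\le29c/\sqrt\eta$. $\square$

By compactness, $V(p)$ is attained by a Pareto efficient market. Applying both lemmas to that market gives $L_n(\kappa)\le1568/(\sqrt\eta\,n^2)$.

### B.2 The lower bound

**Lemma B.3 (Splitting tiers).** *Let $\underline\theta=0$, and select some tiers of a step profile $\phi$. For each, let $\ell$ be its mass, $z$ its level, and $\bar Q$ its average type. Choose $\delta>0$ and $K$ such that $[z-\delta,z+\delta]\subset(0,\bar\theta]$ and $\bar F(w)=(\bar Q-w)q(w)$ satisfies $\bar F''\ge-K$ on this interval. Then*
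$$V(0)\ge\mathrm{CS}(\phi)+\sum_{\text{selected tiers}}\Bigl[\tfrac14\delta\ell^2q(z-\delta)-\tfrac12K\delta^2\ell\Bigr].$$

*Proof.* On each selected tier $(a,b]$, let $\psi=z+\delta$ on the first half and $\psi=z-\delta$ on the second. Elsewhere, let $\psi=\phi$. Put $Q_\psi(s)=s^{-1}\int_0^s\psi$.

The function $\psi$ need not be monotone, so let $\psi^*$ be its decreasing rearrangement. Then $Q_\psi\le Q_{\psi^*}$, and $Q_{\psi^*}$ is nonincreasing. The rearrangement inequality gives
$$\int(Q_\psi-\psi)q(\psi)\le\int(Q_{\psi^*}-\psi^*)q(\psi^*)\le V(0).$$

Outside the selected tiers, $Q_\psi=Q_\phi$. On a selected tier,
$$Q_\psi-Q_\phi=\frac{\delta\min\{s-a,\,b-s\}}{s},$$
which contributes at least $\frac14\delta\ell^2q(z-\delta)$ to the left side. Both $Q_\phi$ and $q(\psi)$ are nonincreasing on the tier, so Chebyshev's inequality gives
$$\int_a^b(Q_\phi-\psi)q(\psi)\ge\frac\ell2\bigl[\bar F(z+\delta)+\bar F(z-\delta)\bigr]\ge\ell\bar F(z)-\tfrac12K\delta^2\ell .$$
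Finally, $\ell\bar F(z)$ is the original rent on the tier. $\square$

**A family of economies.** Let $\hat q$ be positive, smooth, and convex on $[1,\infty)$, with $\hat q'<0$ and $\hat q(\infty)=0$. For $N>1$, take private values and
$$\underline\theta=0,\qquad\bar\theta=N-1,\qquad q(z)=\hat q(N-z)-\hat q(N).\tag{9}$$
Setting $C'=q^{-1}$ and $C(0)=0$ defines an economy with curvature at most $\sup\hat q\hat q''/(\hat q')^2$. We describe a profile by $d=N-\phi\in[1,N]$, and put $D(s)=s^{-1}\int_0^sd$. Its gap is $d-D$.

*1. The case $\eta\le2^{-13}$.* Put $\varepsilon=2\eta$ and $\hat q(d)=d^{-1-\varepsilon}$. Curvature is at most $2-\varepsilon/(1+\varepsilon)\le\kappa$. Every profile satisfies $f\le(d-1)q\le1$, so $V(0)\le1$.

Take $d(s)=e^{j\sqrt s}$ with $j=2/\sqrt\varepsilon$. Substituting for $\sqrt s$ in the integral defining $D$ gives $D/d\le2/(j\sqrt s)$. As $N\to\infty$, the consumer surplus of this profile tends to
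$$\int_0^1(1-D/d)\,d^{-\varepsilon}\,ds\ge\int_0^1\Bigl(1-\frac2{j\sqrt s}-\varepsilon j\sqrt s\Bigr)ds=1-\tfrac{10}3\sqrt\varepsilon .$$
Fix $N$ large enough that $V(0)\ge1-4\sqrt\varepsilon$.

Now let $\phi$ have at most $n$ tiers, and write $\mathrm{CS}(\phi)=1-\Delta$. Lemmas A.4 and A.2 give $\Delta\ge1/n$. If $\Delta\ge8\sqrt\varepsilon$, then $V(0)-\mathrm{CS}(\phi)\ge\Delta/2\ge1/(2n)$.

Otherwise, put $\sigma=16\sqrt\varepsilon\le1/4$, and select the tiers on which $f$ averages at least $1-\sigma$. By Markov's inequality, their total mass is at least $1/2$. On a selected tier, let $\bar D$ be the average of $D$. Then $(1-\bar D/d)\cdot d\,q(z)\ge1-\sigma$, and both factors lie in $[0,1]$. Hence
$$\bar D\le\sigma d,\qquad q(z)\ge\frac3{4d}.$$

These inequalities have three consequences:

- Since $\bar D\ge1$, we have $d\ge4$.
- Since $D(s)\ge d\,(s-a)$ on a tier $(a,b]$, we have $\ell\le2\sigma$.
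- Since $\hat q(d)\le1/d$, we have $\hat q(N)\le\hat q(d)/4$, and hence $N\ge2d$.

Choose $\delta=\ell d/(72\sigma)\le d/8$. Then $[z-\delta,z+\delta]\subset(0,\bar\theta]$. Since $|\hat q'(r)|\le2/r^2$, we have $q(z-\delta)\ge1/(2d)$. At $r=N-w\ge7d/8$, differentiation gives
$$\bar F''(w)\ge-6\bar D/r^3\ge-9\sigma/d^2 .$$
The gain in Lemma B.3 is therefore at least $\ell^3/(1152\sigma)$ on each selected tier. There are at most $n$ such tiers, so $\sum\ell^3\ge1/(8n^2)$. We conclude that
$$L_n(\kappa)\ge\min\Bigl\{\frac1{2n},\ \frac1{9216\,\sigma n^2}\Bigr\},\qquad\sigma=16\sqrt{2\eta}.$$

*2. The case $\eta>2^{-13}$.* It suffices to obtain a loss of order $1/n^2$. Take $C(x)=x^2/2$ and types in $[0,1]$, so that $\chi=0$ and $f\le\phi(1-\phi)\le1/4$. The profile $\phi(s)=1-s$ shows that $V(0)\ge1/12$.

An $n$-tier profile with $\mathrm{CS}\le1/16$ loses at least $1/48$. Otherwise, the tiers with $z(1-z)\ge1/32$ have total mass at least $1/8$. On these tiers, apply Lemma B.3 with $K=2$ and $\delta=\ell/512$. Since $q(z-\delta)\ge1/64$, each gains at least $2^{-18}\ell^3$. The total gain is at least $2^{-27}/n^2$.

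This completes the proof of Theorem 2. $\square$

## C Curvature Above Two

### C.1 Proof of Theorem 3(i)

Put $\Delta_n=\gamma_n-\gamma_{n-1}$. For $\lambda,\varepsilon\in(0,1)$, use the family (9) with
$$\hat q(d)=d^{-1}+\lambda d^{\varepsilon-1}.$$
Since $\hat q''\le2\hat q/d^2$ and $|\hat q'|\ge(1-\varepsilon)\hat q/d$, curvature is at most $2/(1-\varepsilon)^2$. This is below $\kappa$ for small $\varepsilon$.

At level $z=N-d$,
$$h(z)=\hat h(d)-(d-1)\hat q(N),\qquad\text{where}\quad\varepsilon\hat h(d)=\varepsilon\log d+\lambda(d^\varepsilon-1).$$
Set $p=\bar\pi-\Delta_n/\varepsilon$. The profit requirement becomes $\varepsilon\int h(\phi)\le\Delta_n$.

*1. Markets with $n$ tiers.* The preceding formulas give two bounds:
$$(\bar\theta-z)q(z)\le1+\lambda d^\varepsilon,\qquad(\bar\theta-z)q(z)\le1+\lambda+\varepsilon h(z).$$
Define $d_0$ by $d_0^\varepsilon=\lambda^{-1/2}$, and put $\Lambda=\frac12\log(1/\lambda)$. Call a tier *low* if $d>d_0$.

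Since $\varepsilon\hat h(d_0)>\Lambda$, every low tier has $\varepsilon h(z)\ge\Lambda$ once $N$ is large. The profit requirement then limits the total mass of low tiers to $1/\Lambda$. By the second bound, they generate rent at most $2/\Lambda+\Delta_n$.

The other tiers are the highest ones, and they satisfy $(\bar\theta-z)q(z)\le1+\sqrt\lambda$. By Lemma A.4, they generate at most $(1+\sqrt\lambda)\gamma_n$ if there is no low tier, and at most $(1+\sqrt\lambda)\gamma_{n-1}$ if there is one. In both cases,
$$V_n(p)\le\gamma_n+\sqrt\lambda+2/\Lambda .\tag{10}$$

*2. An unrestricted market.* Fix $\zeta\in(0,\Delta_n)$. Choose $\lambda$ so that $\sqrt\lambda+2/\Lambda<\zeta$. Choose $j$, and then $A$, so large that
$$\frac j{j+1}\int_0^1\frac{As^j}{1+As^j}\,ds>1-\zeta .$$
Next choose $\varepsilon$ so small that the curvature bound holds and $\varepsilon\hat h(1+A)<\zeta$.

For large $d_1$, put $\iota=(\Delta_n-\zeta)/(\lambda d_1^\varepsilon)$, and define
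$$d(s)=\begin{cases}1+As^j,&s\le1-\iota,\\ d_1,&s>1-\iota.\end{cases}$$
As $d_1\to\infty$, we have $\iota\to0$ and $\iota\varepsilon\hat h(d_1)\to\Delta_n-\zeta$. Since $h\le\hat h$, the profit requirement holds for large $d_1$ and every $N>d_1$.

Evaluate rent first with $\hat q$ in place of $q$. On the upper part, the gap is $As^jj/(j+1)$ and $\hat q(d)\ge1/d$. The rent there exceeds $1-\zeta$ for large $d_1$. The last tier generates
$$\hat q(d_1)\,[d_1-D(1-\iota)]\,(1-\iota)\log\frac1{1-\iota}\longrightarrow\Delta_n-\zeta .$$
Fix $d_1$ large, and then take $N$ large, so that $\hat q(N)$ is negligible and (10) holds. Then $V(p)\ge1+\Delta_n-3\zeta$ and $V_n(p)\le\gamma_n+\zeta$. Letting $\zeta\downarrow0$ proves the claim. $\square$

### C.2 Proof of Theorem 3(ii)

Put $H=\bar\pi-p>0$. For $z\in(0,\bar\nu)$, let $\iota=\min\{1-1/e,\ H/h(z)\}$. The profile equal to $\bar\nu$ on $(0,1-\iota]$ and to $z$ on the remaining ranks earns at least $p$. By Lemma A.1,
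$$V_2(p)\ge(\bar\nu-z)q(z)\,(1-\iota)\log\frac1{1-\iota}.$$

If $\iota=1-1/e$, the factor $(1-\iota)\log\frac1{1-\iota}$ equals $1/e$. Otherwise, its reciprocal is at most
$$\frac1{\iota(1-\iota)}=\frac1{1-\iota}+\frac1\iota\le e+\frac{h(z)}H .$$
Thus $(\bar\nu-z)q(z)\le V_2(p)\,[e+h(z)/H]$ for every $z\in[0,\bar\nu]$.

Every profile earning at least $p$ satisfies $f\le(\bar\nu-\phi)q(\phi)$ and $\int h(\phi)\le H$. Integrating gives $\mathrm{CS}(\phi)\le(e+1)V_2(p)$. $\square$

### C.3 Proof of Theorem 3(iii)

Start from any profile $\phi$. Let $s_n=1$ and $s_{k-1}=\gamma_ks_k$ for $1\le k\le n$, so that $s_0=0$. The recursion for $\gamma_k$ gives
$$s_{k-1}\log(s_k/s_{k-1})=s_{k-1}(1-\gamma_{k-1})=s_{k-1}-s_{k-2},\qquad k\ge2.$$
Put $\sigma_k=s_{k-1}/\gamma_n$, so that $\sigma_1=0$ and $\sigma_n=1$. For $\xi\in(0,1)$ and $k\ge2$, let
$$U_k=(1-\xi)\sigma_{k-1}+\xi\sigma_k .$$
Define $\phi_\xi=\bar\nu$ on $(0,s_1]$ and $\phi_\xi=\phi(U_k)$ on $(s_{k-1},s_k]$. This profile has at most $n$ tiers, and it is feasible because $\underline\theta=0$. Write $Q_\xi$ for its types.

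*1. Consumer surplus.* We claim that $Q_\xi(s_{k-1})\ge Q(U_k)$ for $2\le k\le n$. This holds for $k=2$, because $Q_\xi(s_1)=\bar\theta$.

Suppose that it holds for some $k<n$. Since $\gamma_k$ is increasing, $U_k/U_{k+1}\le\gamma_k=s_{k-1}/s_k$. On block $k$, the function $s\mapsto Q(sU_k/s_{k-1})$ solves (2) with virtual values at most $\phi(U_k)$. Comparison gives
$$Q_\xi(s_k)\ge Q(U_ks_k/s_{k-1})\ge Q(U_{k+1}),$$
which proves the claim.

The gap at the start of block $k$ is therefore at least $g(U_k)$. By Lemma A.1,
$$\mathrm{CS}(\phi_\xi)\ge R(\xi):=\sum_{k=2}^n(s_{k-1}-s_{k-2})f(U_k),\qquad\int_0^1R(\xi)\,d\xi=\gamma_n\int_0^1f .$$
Hence some $\xi$ has $\mathrm{CS}(\phi_\xi)\ge\gamma_n\mathrm{CS}(\phi)$.

*2. Profit in each market.* On block $k\ge2$, we have $U_k\le s/\gamma_n$. Thus $\phi_\xi(s)\ge\phi(s/\gamma_n)$ for all $s\le\gamma_n$, and $\Pi(\phi_\xi)\ge\gamma_n\Pi(\phi)$ for every $\xi$. This proves the first assertion.

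*3. Average profit.* Let $p_1=\bar\pi$. For $k\ge2$, let $p_k$ be the average of $\pi(\phi)$ on $(\sigma_{k-1},\sigma_k]$. The sequence $p_k$ is nonincreasing, and $\sigma_k=s_k\gamma_k/\gamma_n\le s_k$. Summation by parts gives
$$\int_0^1\Pi(\phi_\xi)\,d\xi-\Pi(\phi)=\sum_{k=1}^{n-1}(s_k-\sigma_k)(p_k-p_{k+1})\ge0 .$$
The mean of the bounded planar vector $(R(\xi),\Pi(\phi_\xi))$ is a finite convex combination of its values. The corresponding markets form the required segmentation. $\square$
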